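\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\title{Status substitution and equilibrium consumption: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent This paper gives a short proof of the equilibrium characterisation in Ghiglino and Langtry's model of conspicuous consumption. In that model, members of two identity groups take their relative status as given, and conform to same-identity neighbours in a network with spectral radius below one. We obtain existence by checking one profile, and uniqueness from the optimality conditions of one agent. The marginal benefit of consumption need only be positive at equal status, and continuous and weakly decreasing over a suitable range of statuses, such as the range in the original paper. The equilibrium is unique within that range, and so unique outright when the range is unrestricted. An example shows that the reference to a range cannot be dropped. \\

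\noindent \textbf{JEL:} C62, C72, D85 \\
\noindent \textbf{Keywords:} Social identity, social networks, centrality, uniqueness of equilibrium
\end{abstract}

\newpage
People can draw status from what they consume and from the group they belong to. \citet{GL} study what happens when these two sources are substitutes and people also want to conform to their neighbours. Their main theorem (their Proposition~1) says that there is a unique equilibrium. In it, each agent consumes her network centrality multiplied by a factor common to her group, and a single equation pins down the two factors. Their explanations of six stylised facts about conspicuous consumption are all built on this characterisation.

Their proof works by solving the game. First, it inverts the system of first-order conditions at an arbitrary status. Second, it uses the block structure of the inverse to factor out the status terms. Third, it aggregates to an equation in status alone, and argues that the two sides move in opposite directions. This gives at most one solution. The sign change that delivers a solution, and the check that it lies where the assumptions on preferences apply, come in a separate four-step lemma (their Lemma~A.1).

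We show that uniqueness needs none of these steps. If there were two equilibria, somebody would consume strictly more in the one where her group's status is weakly higher. Within her group, take the agent whose extra consumption is largest relative to her centrality. Status gives this agent no reason to consume more, and the extra consumption of her neighbours is too small to account for her own. So she cannot be optimising in both equilibria.

It is then enough to exhibit one equilibrium, which takes the intermediate value theorem and a substitution. Uniqueness of the solution to the status equation becomes a consequence of the argument, so we never study the monotonicity of that equation. The proof uses no lemmas. It also covers agents who consume nothing, with no separate case.

Because the proof uses less, it also assumes less. We keep the original model and its eigenvalue condition. But the marginal benefit of consumption has to be positive only at equal status, and otherwise just continuous and weakly decreasing. Ghiglino and Langtry restrict preferences only on a range of statuses, and uniqueness is meant within that range. It holds across all statuses if the marginal benefit is weakly decreasing everywhere, as in their leading example. It can fail if preferences outside the range are arbitrary.

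Section~\ref{sec:literature} credits the ideas we draw on. Section~\ref{sec:model} recalls the model and checks that the original assumptions imply ours. Section~\ref{sec:results} states and explains the result, and Section~\ref{sec:conclusion} closes. Appendix~\ref{appendix:proofs} contains the proofs.

\section{Literature}\label{sec:literature}
The closest work is \citet{GL}, and we know of no proof of their theorem other than their own. The model, the centrality measure and the equilibrium formula are theirs. So are the two points at which we evaluate the status equation, which appear in Step~3 of the proof of their Lemma~A.1. Their method of inverting the first-order conditions is the usual one in linear-quadratic network games \citep{BCZ}. \citet{GT} apply it in a related model where identity is chosen and status is exogenous.

A second strand proves uniqueness in network games without a formula. \citet{BBD} do so under strategic complementarities, and \citet{PO} give general conditions using variational inequalities. Our argument is more modest, and combines two familiar devices. The first is to look at the largest coordinate of a suitably scaled vector. This is the classical argument for diagonally dominant matrices \citep{Taussky}, and \citet{Kennan} uses a version of it for fixed points of increasing concave maps. The second is to rank candidate equilibria by an aggregate to which actions respond negatively, as in the theory of aggregative games \citep{CH}.

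We claim neither device as new. Our contribution is to notice that, with centrality as the scale and relative status as the aggregate, they reduce uniqueness in this model to one inequality. No result from these papers is used in the proof.

\section{Model}\label{sec:model}
The model is that of \citet{GL}, with slightly lighter notation.

\paragraph{Agents and endowments.} A finite set of agents is split into two non-empty identity groups, $A$ and $B$. Agent $j$ belongs to group $\theta_j$ and has income $w_j\geq 1$. We write $-\theta$ for the group other than $\theta$. Links are given by a non-negative matrix $G$ with zero diagonal, which need not be symmetric.

\paragraph{Consumption, reference point and status.} Each agent picks a consumption level $x_j\geq 0$. Her reference point is $R_j=\sum_{k\in\theta_j}G_{jk}x_k$. The status of group $\theta$ is $Y_\theta=\bar x_\theta/\bar x_{-\theta}$, where $\bar x_\theta$ is average consumption in group $\theta$. So $Y_B=1/Y_A$.

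\paragraph{Preferences.} For some $\beta>0$, utility is
\begin{equation}\label{eq:prefs}
u_j=S(x_j,Y_{\theta_j})-\frac{\beta}{2}(x_j-R_j)^2-\frac{x_j^2}{2w_j}.
\end{equation}
The function $S$ is affine in own consumption. Its slope, $s(Y)=S'_x(Y)$, is the \emph{marginal benefit} of consumption at status $Y$.

\paragraph{Solution concept.} Agents take status as given. So an \emph{equilibrium} is a profile $x$ in which each $x_j$ maximises \eqref{eq:prefs}, holding $R_j$ and $Y_{\theta_j}$ at the values that $x$ generates. Both group averages must be positive, as payoffs are otherwise undefined.

\subsection{Machinery \& Assumptions}
Let $b_j=w_j/(\beta w_j+1)$. Let $H_{jk}=\beta b_jG_{jk}$ if $j$ and $k$ are in the same group, and $H_{jk}=0$ otherwise.

\begin{ass}\label{ass:network}
The spectral radius of $G$ is less than one.
\end{ass}

Under this assumption $\sum_{t\geq0}G^t$ converges. Since $0\leq H\leq G$, so does $\sum_{t\geq0}H^t=(I-H)^{-1}$.

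\begin{defn}[Centrality]
The vector of centralities is $C=(I-H)^{-1}b$, and $\mathcal C_\theta$ is its average over group $\theta$.
\end{defn}

All we will use about the network is that, for every $j$,
\begin{equation}\label{eq:C}
C_j=b_j+\sum_{k\in\theta_j}H_{jk}C_k\ \geq\ b_j>0 .
\end{equation}
Name the groups so that $r=\mathcal C_A/\mathcal C_B\geq1$. Fix a \emph{range of statuses} $\mathcal Y\subseteq(0,\infty)$, meaning any interval that contains $r$ and is closed under $y\mapsto1/y$.

\begin{ass}\label{ass:s}
The function $s$ is weakly decreasing on $\mathcal Y$ and continuous on $[1/r,r]$, and $s(1)>0$.
\end{ass}

\subsection{Discussion}
\paragraph{The original assumptions.} Ghiglino and Langtry impose Assumption~\ref{ass:network}. They also require $S'_x>0$, $S'_Y>0$ and $S''_{xY}<0$ on $[0,X]\times[1/Z,Z]$. Here $Z\geq\psi(1+\beta)$ and $X\geq\psi\rho$, where $\psi=\max_jC_j$ and $\rho=s\big(\tfrac{1}{\psi(1+\beta)}\big)<\infty$. So their $s$ is positive, continuous and decreasing on $[1/Z,Z]$. And $r\leq Z$, because $\frac{1}{1+\beta}\leq b_j\leq C_j\leq\psi$ for all $j$. Their assumptions therefore imply Assumption~\ref{ass:s} with $\mathcal Y=[1/Z,Z]$.

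\paragraph{The range of statuses.} Their statement does not mention a range, but their proof treats $s$ as decreasing at every status it considers. One can read this as confining status to $[1/Z,Z]$, or as taking $s$ to be decreasing on all of $(0,\infty)$. We cover both readings, by the choice of $\mathcal Y$.

Some such reading is needed. Take one agent in each group, $G=0$ and $\beta=w_j=1$, so that $C_j=\frac12$. Let $S(x,Y)=(3-2Y)^2x+3Y$. All of the original assumptions hold, with $X=\frac12$ and $Z=\frac54$. Each agent's best response is $s(Y_{\theta_j})/2$, and we have $s(1)=1$, $s(4)=25$ and $s(\frac14)=\frac{25}{4}$. So $(\frac12,\frac12)$ and $(\frac{25}{2},\frac{25}{8})$ are both equilibria. The second has status $4$, where the assumptions say nothing.

\section{Results}\label{sec:results}
We can now state Proposition~1 of \citet{GL} under the weaker assumptions.

\begin{prop}\label{prop:main}
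Under Assumptions~\ref{ass:network} and~\ref{ass:s}, exactly one equilibrium has status in $\mathcal Y$. In it, every agent $j$ consumes
\[
x_j^*=s(Y^*_{\theta_j})\,C_j>0,
\]
where $Y^*_\theta\in[1/r,r]$ is the only solution in $\mathcal Y$ of
\begin{equation}\label{eq:status}
Y=\frac{s(Y)\,\mathcal C_\theta}{s(1/Y)\,\mathcal C_{-\theta}} .
\end{equation}
In particular, if $\mathcal Y=(0,\infty)$ then the game has no other equilibrium.
\end{prop}

Existence and uniqueness come from reading \eqref{eq:C} in two ways. Suppose that everyone in a group consumes the same multiple of her centrality, and that this multiple is the group's marginal benefit. Then \eqref{eq:C} says that every member is optimising. All that is left is to make status consistent with the two multiples, which is \eqref{eq:status}.

Now suppose instead that each of $j$'s same-identity neighbours raises her consumption by at most $m>0$ times her centrality. Then \eqref{eq:C} says that conformity raises $j$'s best response by at most $m(C_j-b_j)$, which is strictly less than $mC_j$. So conformity alone can never explain the largest increase in a group, measured relative to centrality. A group's members can consume more only if its status has fallen, and less only if its status has risen. But those changes would push relative status the other way. This is why there is no second equilibrium.

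The same inequality shows that the one positivity condition we have kept is necessary.

\begin{rem}\label{rem:sharp}
Suppose that Assumption~\ref{ass:network} holds and $s$ is weakly decreasing on $\mathcal Y$, but $s(1)\leq0$. Then no equilibrium has status in $\mathcal Y$.
\end{rem}

Consider Ghiglino and Langtry's leading example, $S(x,Y)=\eta x+Y-\gamma xY$, with $\gamma\geq0$. Here $s(Y)=\eta-\gamma Y$ is weakly decreasing everywhere, so we may take $\mathcal Y=(0,\infty)$. It does not matter that $s$ may turn negative at high status. Given Assumption~\ref{ass:network}, an equilibrium exists if and only if $\gamma<\eta$, and it is then the only one. The original assumptions ask for $\gamma<\min\{\eta/Z,1/X\}$, a bound that depends on the network.

\section{Conclusion}\label{sec:conclusion}
Uniqueness in Ghiglino and Langtry's model does not depend on being able to solve it. It rests on two facts: higher status does not raise the marginal benefit of consumption, and conformity passes on less than the whole of any change, measured relative to centrality.

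The uniqueness argument does not even use the fact that status is a ratio of averages. It needs only that $Y_A=1/Y_B$ is strictly increasing in the consumption of each member of $A$, and strictly decreasing in that of each member of $B$. So it also shows that their extension with exogenous prestige, $Y_\theta=(\bar x_\theta+P_\theta)/(\bar x_{-\theta}+P_{-\theta})$ with $P_A,P_B>0$, has at most one equilibrium with status in $\mathcal Y$ under Assumptions~\ref{ass:network} and~\ref{ass:s}.

\appendix
\numberwithin{equation}{section}
\section{Proofs}\label{appendix:proofs}

\paragraph{Proposition~\ref{prop:main}.}
Utility is concave in $x_j$, with derivative $s(Y_{\theta_j})+\beta R_j-x_j/b_j$. So agent $j$ is optimising if and only if
\begin{equation}\label{eq:opt}
x_j\ \geq\ b_j\,s(Y_{\theta_j})+\sum_{k\in\theta_j}H_{jk}x_k,
\qquad\text{with equality if }x_j>0 .
\end{equation}

\textbf{Uniqueness.} Suppose $x\neq x'$ are equilibria with statuses in $\mathcal Y$, labelled so that $Y_A\geq Y'_A$, and hence $Y'_B\geq Y_B$. We cannot have both $x\leq x'$ on $A$ and $x'\leq x$ on $B$, as this would give $Y_A<Y'_A$. By symmetry, suppose the first of these fails. Let $m>0$ be the maximum of $(x_k-x'_k)/C_k$ over $k\in A$, attained at $j$. Then $x_j>0$, so \eqref{eq:opt} is an equality at $x$. Subtracting \eqref{eq:opt} at $x'$, and then using \eqref{eq:C},
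\[
mC_j=x_j-x'_j\ \leq\ b_j\underbrace{\big[s(Y_A)-s(Y'_A)\big]}_{\leq\,0}
+\sum_{k\in A}H_{jk}\underbrace{(x_k-x'_k)}_{\leq\,mC_k}\ \leq\ m(C_j-b_j).
\]
This contradicts $mb_j>0$.

\textbf{Existence.} Let $f(y)=y\,s(1/y)-r\,s(y)$. Since
\[
f(1)=(1-r)\,s(1)\ \leq\ 0\ \leq\ r\,[s(1/r)-s(r)]=f(r),
\]
$f$ has a zero in $[1,r]$ by continuity. Let $y$ be any zero of $f$ in $\mathcal Y$. Then $s(y)$ and $s(1/y)$ have the same sign, and one of them is at least $s(1)$, so both are positive. Set $x_j=s(y)C_j$ on $A$ and $x_j=s(1/y)C_j$ on $B$. This profile has status $Y_A=r\,s(y)/s(1/y)=y$, so $x_j=s(Y_{\theta_j})C_j$ for all $j$. Multiplying \eqref{eq:C} by $s(Y_{\theta_j})$ now gives \eqref{eq:opt} with equality. So $x$ is an equilibrium.

Different zeros would give different equilibria, so $f$ has only one zero in $\mathcal Y$. Finally, \eqref{eq:status} is a rearrangement of $f(Y)=0$ for group $A$, and of $f(1/Y)=0$ for group $B$. \hfill\qed

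\paragraph{Remark~\ref{rem:sharp}.}
In an equilibrium with status in $\mathcal Y$, some group $\theta$ has $Y_\theta\geq1$, and so $s(Y_\theta)\leq0$. Its average consumption is positive, so the maximum $m$ of $x_k/C_k$ over $k\in\theta$ is positive. For an agent $j$ who attains it, \eqref{eq:opt} and \eqref{eq:C} give $mC_j=x_j\leq m(C_j-b_j)$, a contradiction. \hfill\qed

\end{document}
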